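# Optimal switching curves with dense corners for an open set of Goursat-Volterra problems.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that optimal controls of Goursat-Volterra systems can fail to be piecewise smooth in a way that persists under perturbation of the data. Our problems have one scalar control, which enters affinely. They are $C^3$-close to a weakly coupled convex quadratic problem for $x_{st}=u$, whose cost favors $u=1$ on finitely many slanted bands with disjoint projections. The optimal control is unique and bang-bang, its switching curves are Lipschitz, and we determine exactly the levels at which they have corners. For a nonempty open set of data, the corners are dense in an arc of every curve, so that no optimal control has its discontinuities on finitely many piecewise $C^1$ curves. For every $\alpha>0$ the open set can be chosen so that each piece of height $h$ of those arcs has a corner of size at least a constant times $h^\alpha$.

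## 1. Introduction.

Optimality conditions for hyperbolic systems in characteristic coordinates are often stated for piecewise continuous controls. Belbas [B], who introduced the optimal control of Goursat-Volterra systems, makes this class precise in his condition (iv\*): a distributed control may be discontinuous on finitely many piecewise $C^1$ curves, and a control of one variable may have finitely many jumps. He suggests, from the example of ordinary differential equations, that optimal controls which can be constructed may belong to this class.

One would expect this to hold at least for nondegenerate problems, or for generic ones. We prove that both expectations are false. The comparison with one independent variable is as follows.

| **Zeros of the switching function** | **One independent variable** | **Goursat-Volterra systems** |
|---|---|---|
| Transversal | Finitely many switchings. | Switching curves can have dense corners, on an open set of data (this paper). |
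| Degenerate | Chattering and chaotic switching can occur [K, ZLH]. | Not considered here. |

**Table 1.1. Sources of irregularity of optimal controls.**

A concrete instance is the minimization, for $x_{st}=u$, $x(s,0)=x(0,t)=0$, $0\le u\le1$, of

$$\int_0^1\!\!\int_0^1 c\,u\,dt\,ds+\frac\varepsilon2\int_0^1x_s(s,1)^2ds+\frac\varepsilon2\int_0^1x_t(1,t)^2dt, \tag{1.1}$$

where $\varepsilon>0$ is small and

$$c=(20s-5t-1)(20s-4t-3)(20s-4t-13)(20s-5t-14). \tag{1.2}$$

More generally, we treat (1.1) when the set $\{c<0\}$ consists of bands and $\varepsilon$ is small, as specified in section 2. We allow all sufficiently small control-affine perturbations in the class described there, including nonlinear and hereditary ones. The results are these.

(i) The optimal control exists, is unique and is bang-bang. Its switching curves are bi-Lipschitz graphs with one-sided tangents. The levels $t$ at which corners occur are exactly those obtained from $t=0$ and $t=1$ by repeated reflection along characteristics (theorems 5.1 and 6.1).

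(ii) These levels are dense for (1.2), and also whenever two sufficiently thin bands have a nonconstant ratio of thicknesses. The perturbed problems then have no solution in the class (iv\*). For suitable bands, the sizes of the corners obey a lower bound with an arbitrarily small exponent, so Lipschitz regularity of the curves cannot be improved to local $C^{1,\alpha}$ regularity or to finite total curvature (theorem 7.1 and corollary 7.1).

(iii) If a control $u_2(t)$ is added, acting through one of the boundary costs, its optimal value can have jumps on a dense set (theorem 7.2).

Density of the corners is proved on a specified arc of each curve, not on the whole curve. We do not treat strong coupling, or curves tangent to a characteristic.

For analytic ordinary differential equations with a scalar input entering linearly, controls analytic on an open dense set suffice [Su]. The stable irregularities found in [K, ZLH] arise near singular extremals, whereas our controls are nonsingular and satisfy a quadratic growth condition. For Goursat-Darboux systems, variations along characteristics are used in [Sr]. Existence is studied in [DM, T], where affine dependence on each of $x_s,x_t$ plays an essential role; our perturbations need not have that property, so we prove existence directly.

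The functional (1.1) is a quadratic penalization of capacity constrained transport, as in [KMS], and singular points of the free boundary in that problem were observed numerically in [KM]. Reflection along characteristics goes back to the Dirichlet problem for the wave equation [J]. There the reflecting curve is given. Here it is unknown, and it is itself bent by the singularities that it reflects.

## 2. The control problem and the model problem.

Let $Q=[0,1]^2$. A control is a measurable function $u:Q\to[0,1]$. The state is $y=\operatorname{col}(p,q)$, with $p\in\mathbb R^{n_1}$, $q\in\mathbb R^{n_2}$ and $n_1,n_2\ge2$. It satisfies

$$\begin{aligned}y(s,t)=f_0(s,t)&+\int_0^sf_1(s,t,\sigma,y(\sigma,t),u(\sigma,t))\,d\sigma+\int_0^tf_2(s,t,\tau,y(s,\tau),u(s,\tau))\,d\tau\\&+\int_0^s\!\!\int_0^tf_{12}(s,t,\sigma,\tau,y(\sigma,\tau),u(\sigma,\tau))\,d\tau\,d\sigma .\end{aligned}\tag{2.1}$$

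We require that the $p$-part of $f_1$ and the $q$-part of $f_2$ vanish. Then (2.1) defines the traces $\bar p(s)=p(s,1)$ and $\bar q(t)=q(1,t)$ almost everywhere, for every measurable control. The cost is

$$J(u)=\int_0^1F_1(s,\bar p(s))\,ds+\int_0^1F_2(t,\bar q(t))\,dt+\iint_QF_{12}(s,t,y,u)\,dt\,ds. \tag{2.2}$$

The data $f_0,f_1,f_2,f_{12},F_1,F_2,F_{12}$ are affine in $u$ and of class $C^3$ for $|y|\le2$, where $|\cdot|$ is the maximum norm. They form a Banach space under the $C^3$ norm, and openness refers to this space. Goursat-Darboux equations $x_{st}=f(s,t,x,x_s,x_t,u)$ take the form (2.1) with

$$p=\operatorname{col}(x_s,x,0,\dots,0),\qquad q=\operatorname{col}(x_t,x,0,\dots,0).$$

The *model problem* is (1.1), written in this way. For the model, $f_0=0$ and $f_1,f_2,f_{12}$ are constant vectors multiplied by $u$. A *$\delta$-problem* is a problem (2.1), (2.2) whose data are at distance less than $\delta$ from those of the model. For small $\delta$, the right side of (2.1) is a contraction of the set $\{|y|\le2\}$ in $L^\infty(Q)$, so each control has exactly one state.

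**Bands.** We assume that $c\in C^\infty(Q)$ vanishes exactly on $2N$ graphs $s=\Gamma_i(t)$, $0\le t\le1$, with

$$0<\Gamma_1<\dots<\Gamma_{2N}<1.$$

We assume that $c_sc_t<0$ on these graphs, and that $c<0$ exactly in the $N$ *bands* $\Gamma_{2k-1}(t)<s<\Gamma_{2k}(t)$. Finally, whenever the indices are in range,

$$\Gamma_{2k}(0)<\Gamma_{2k-1}(1),\qquad \Gamma_{2k}(1)<\Gamma_{2k+1}(0). \tag{2.3}$$

Thus some vertical lines meet both sides of a given band, and none meets two bands.

Put $\theta_i=(-1)^i$; this is the sign of $c_s$ on the $i$-th graph. Let $a_i(t)$ and $b_i(t)$ be the values of $|c_s|$ and $|c_t|$ at $(\Gamma_i(t),t)$, and let $\mu_i=b_i/a_i=\Gamma_i'$. We denote by $\underline a,\underline b,\underline\mu$ the minima of $a_i,b_i,\mu_i$ over $i$ and $t$, and we set $\bar\mu=\max_t\sum_i\mu_i(t)$.

**Weak coupling.** Throughout, $0<\omega\le1/100$, $r>0$ and $\varepsilon>0$ satisfy the following conditions.

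(i). The tubes $U_i=\{(s,t):0\le t\le1,\ |s-\Gamma_i(t)|\le r\}$ are disjoint and lie in $0<s<1$. The inequalities (2.3) hold with a margin greater than $2r$. In $U_i$,

$$|\theta_ic_s-a_i(t)|\le\omega a_i(t),\qquad|\theta_ic_t+b_i(t)|\le\omega b_i(t).$$

(ii). We have $|c|\ge4\varepsilon$ wherever $\min_i|s-\Gamma_i(t)|\ge r$, and

$$\varepsilon\le\omega\,\underline a\,\underline\mu,\qquad \varepsilon\bar\mu\le\omega\,\underline b. \tag{2.4}$$

Given $c$ and $\omega$, every sufficiently small $r$ satisfies (i), and then every sufficiently small $\varepsilon$ satisfies (ii). The number $\delta$ is always taken small in terms of $c,\omega,r,\varepsilon,n_1,n_2$. Constants $C$ may depend on these quantities, but not on $\delta$, on the particular $\delta$-problem, or on the curves introduced next.

**Curves and reflections.** Let $\mathcal K$ be the set of families $\gamma=(\gamma_1,\dots,\gamma_{2N})$ of Lipschitz functions on $[0,1]$ such that

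$$|\gamma_i-\Gamma_i|\le r,\qquad \tfrac12\mu_i\le\gamma_i'\le2\mu_i\quad\text{a.e.}$$

This set is convex and compact in the uniform norm. For $\gamma\in\mathcal K$, let $\eta_i$ be the inverse of $\gamma_i$, extended by $0$ on the left and by $1$ on the right. Let $u_\gamma$ be the indicator function of the bands bounded by $\gamma$. Apart from finitely many points on each horizontal, respectively vertical, line,

$$u_\gamma=\sum_j\theta_j\mathbf 1_{\{s<\gamma_j(t)\}},\qquad\text{respectively}\qquad u_\gamma=-\sum_j\theta_j\mathbf 1_{\{t<\eta_j(s)\}}. \tag{2.5}$$

Let $i^*$ be the index of the other side of the band that has side $i$. We define the *reflection*

$$T_i=\eta_{i^*}\circ\gamma_i\quad\text{on}\quad D_i=\{t:\gamma_i(t)\in\gamma_{i^*}([0,1])\}.$$

It is an increasing bi-Lipschitz map of $D_i$ onto $D_{i^*}$, with inverse $T_{i^*}$. There are numbers $o_i\in(0,1)$, which we call *sources*, such that

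$$D_i=[o_i,1],\ \ T_io_i=0\quad(i\text{ odd});\qquad D_i=[0,o_i],\ \ T_io_i=1\quad(i\text{ even}). \tag{2.6}$$

The *free arc* of $\gamma_i$ is its graph over $[0,1]\setminus D_i$. The *orbit* $\mathcal O$ is the smallest subset of $[0,1]$ that contains $0$ and $1$ and is closed under all the reflections.

## 3. Formal derivation of the reflection law.

This section only explains the mechanism, and the proofs do not rely on it.

For the model problem, the gradient of the cost at $u_\gamma$ is

$$c(s,t)+\varepsilon\bar p_1(s)+\varepsilon\bar q_1(t),$$

where $\bar p_1(s)$ and $\bar q_1(t)$ are the lengths of the vertical and horizontal sections of the bands. At an optimum this function should vanish on the curves.

Where one side of a band ends, $\bar p_1$ has a corner. This bends the other side at the level of its source, and so $\bar q_1$ has a corner at that level. A corner of $\bar q_1$ at a level $t$ bends the curves that cross this level. For $t\in D_i$, the bend of $\gamma_i$ produces a new corner of $\bar p_1$, and then a corner of $\bar q_1$ at $T_it$. No derivative is gained in these steps.

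The difficulty is that infinitely many chains of reflections can arrive at one level, and their contributions might cancel. In section 6 we show that, because of (2.3), all contributions have the same sign.

## 4. Representation of the switching function.

Fix a $\delta$-problem and $\gamma\in\mathcal K$, and let $y$ be the state of $u=u_\gamma$. Define the row vectors

$$\psi_1(s)=(\nabla_pF_1(s,\bar p(s)),0),\qquad\psi_2(t)=(0,\nabla_qF_2(t,\bar q(t))).$$

The Hamiltonian of [B, section 3] becomes, in our setting,

$$\begin{aligned}h(s,t,y,u)={}&F_{12}(s,t,y,u)+\psi_1(s)f_2(s,1,t,y,u)+\psi_2(t)f_1(1,t,s,y,u)\\&+\int_s^1[\psi(\sigma,t)f_1(\sigma,t,s,y,u)+\psi_1(\sigma)f_{12}(\sigma,1,s,t,y,u)]\,d\sigma\\&+\int_t^1[\psi(s,\tau)f_2(s,\tau,t,y,u)+\psi_2(\tau)f_{12}(1,\tau,s,t,y,u)]\,d\tau\\&+\int_s^1\!\!\int_t^1\psi(\sigma,\tau)f_{12}(\sigma,\tau,s,t,y,u)\,d\tau\,d\sigma .\end{aligned}\tag{4.1}$$

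Since $h$ is affine in $u$, the equation for the co-state $\psi$ can be written as

$$\psi=(1-u)\psi^{(0)}+u\psi^{(1)},\qquad\psi^{(k)}(s,t)=\nabla_yh(s,t,y(s,t),k),\quad k=0,1. \tag{4.2}$$

The *switching function* is

$$\Psi_\gamma(s,t)=h(s,t,y(s,t),1)-h(s,t,y(s,t),0).$$

This function need not be $C^1$, so we keep track of how its derivatives depend on the slopes of the curves. Carrying such coefficients along with a function is an idea familiar from controlled paths [G].

The curves divide $Q$ into $2N+1$ closed regions. A *regular function* is a function $w\in C(Q)$, together with coefficients $w^0,\dots,w^{2N}$ and $w_0,\dots,w_{2N}$, such that

$$\begin{aligned}dw&=w^0\,ds+\sum_{j\ge1}w^j\,d\eta_j(s)&&\text{on every horizontal line},\\dw&=w_0\,dt+\sum_{j\ge1}w_j\,d\gamma_j(t)&&\text{on every vertical line}.\end{aligned}\tag{4.3}$$

The coefficients are required to be continuous on each closed region, and may have different values on the two sides of a curve. The identities are understood in integrated form. We let $\|w\|$ be the sum of the uniform norms of $w$ and its coefficients. Regular functions form a Banach space, and a regular function has Lipschitz constant at most $C\|w\|$.

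The functions $1$, $t$, $\eta_j(s)$ and $\min(t,\eta_j(s))$ are regular, with their evident coefficients. The last one equals $t$ to the right of the $j$-th curve and $\eta_j(s)$ to its left. The same holds for $s$, $\gamma_j(t)$ and $\min(s,\gamma_j(t))$.

**Lemma 4.1.** Let $z$ be a vector of regular functions and let $K$ be of class $C^2$. The following functions are regular:

(a) $K(s,t,z(s,t))$;

(b) $\int_0^{\zeta}K(s,t,\tau,z(s,t),z(s,\tau))\,d\tau$, where $\zeta$ is $1$, $t$, $\eta_j(s)$ or $\min(t,\eta_j(s))$, and the analogous horizontal integrals;

(c) the integral of $K(s,t,\sigma,\tau,z(s,t),z(\sigma,\tau),u_\gamma(\sigma,\tau))$ over the product of one of $[0,s]$, $[s,1]$, $[0,1]$ with one of $[0,t]$, $[t,1]$, $[0,1]$.

Each operation is linear in $K$. On bounded sets of $z$ it is bounded and Lipschitz in the norm $\|\cdot\|$, with constants at most $C\|K\|_{C^2}$.

**Proof:** Case (a) is the chain rule. In case (b), call the integral $W$, and let $K_{(1)},K_{(2)}$ be the gradients of $K$ in its last two arguments. On horizontal and vertical lines, respectively,

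$$dW=K|_{\tau=\zeta}\,d\zeta+\int_0^\zeta\{K_s\,ds+K_{(1)}\,dz(s,t)+K_{(2)}\,dz(s,\tau)\}\,d\tau,$$

$$dW=K|_{\tau=\zeta}\,d\zeta+\int_0^\zeta\{K_t\,dt+K_{(1)}\,dz(s,t)\}\,d\tau.$$

For a fixed upper limit this follows from the chain rule and Fubini's theorem. The variable upper limit contributes the first term, because the integrand is continuous.

We substitute (4.3) for $dz$ and $d\zeta$ and read off the coefficients of $W$. The only ones whose continuity needs comment are the terms $\int_0^\zeta K_{(2)}z^j(s,\tau)\,d\tau$. They are continuous by dominated convergence, since a vertical line meets the curves in finitely many points.

In case (c), replace $z(s,t)$ by an independent variable. The integrals of the integrand over horizontal and vertical segments are continuous, for the reason just given. Hence the double integral is a $C^1$ function of $s$, $t$ and the new variable, and the chain rule applies.

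In all three cases the coefficients involve only $K$ and its first derivatives, and they are affine in the coefficients of $z$. This gives the stated bounds. ///

**Theorem 4.1.** For small $\delta$, equation (4.2) has a solution for which $\Psi_\gamma$ and $\bar q$ are regular, $\|\bar q\|\le C$, and

$$\Big\|\Psi_\gamma-c-\varepsilon\sum_j\theta_j(\gamma_j(t)-\eta_j(s))\Big\|\le C\delta,\qquad\Big\|\bar q_1-\sum_j\theta_j\gamma_j(t)\Big\|\le C\delta. \tag{4.4}$$

Here $\bar q_1$ is the first component of $\bar q$, and the explicit functions carry their evident coefficients. The map $\gamma\mapsto\Psi_\gamma$ is continuous from $\mathcal K$ to $C(Q)$.

**Proof:** Take $z=(y,\bar p,\bar q,\psi^{(0)},\psi^{(1)})$ as the unknown. The equations for $\bar p$ and $\bar q$ are the $p$-part of (2.1) at $t=1$ and the $q$-part at $s=1$. Together with (2.1) and (4.2), they form a system $z=\mathcal F_\gamma(z)$. In this system $u_\gamma$ occurs only under integrals, and affinely. By (2.5), $\mathcal F_\gamma$ is a finite sum of the operations of lemma 4.1.

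In the model, $f_1,f_2,f_{12},F_{12}$ do not depend on $y$. Hence $\mathcal F_\gamma$ is a constant map, with value $\hat z$ say. We have $|\hat z|\le1$ and $\|\hat z\|\le C$. The co-state components of $\hat z$ vanish, and the first components of its two traces are $-\sum\theta_j\eta_j$ and $\sum\theta_j\gamma_j$.

For a $\delta$-problem, the functions $K$ differ from those of the model by at most $C\delta$ in $C^2$, because they involve at most first derivatives of the data. So $\mathcal F_\gamma-\hat z$ has bound and Lipschitz constant at most $C\delta$ on the ball $\|z-\hat z\|\le1$. There is therefore a fixed point with $\|z-\hat z\|\le C\delta$. The function $\Psi_\gamma$ is obtained from $z$ by operations of the same kind, and (4.4) follows.

The maps $\mathcal F_\gamma$ are also contractions in the uniform norm on $\{z\in C(Q):|z|\le2\}$, uniformly in $\gamma$. For fixed $z$, the function $\mathcal F_\gamma(z)$ depends continuously on $\gamma$ in that norm. Hence so does the fixed point, and so does $\Psi_\gamma$. ///

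## 5. Existence and uniqueness of the optimal control.

Set $\Lambda=(1+6\omega)/(1-6\omega)$, and note that $\Lambda<2$.

**Theorem 5.1.** For small $\delta$, every $\delta$-problem has exactly one optimal control, up to null sets. It is $u_\gamma$ for some $\gamma\in\mathcal K$. The function $\Psi_\gamma$ vanishes exactly on the curves $\gamma_i$, and

$$\Lambda^{-1}\mu_i\le\gamma_i'\le\Lambda\mu_i\quad\text{a.e.} \tag{5.1}$$

**Proof:** We first construct the curves. Let $\gamma\in\mathcal K$ and $\Psi=\Psi_\gamma$. By (4.4), $|\Psi-c|\le3\varepsilon$. Thus, outside the tubes and on their lateral sides, $\Psi$ has the sign of $c$ and $|\Psi|\ge\varepsilon$.

At most two of the derivatives $\eta_j'(s)$ are nonzero. By (2.4),

$$\varepsilon\sum_j\eta_j'\le4\omega\underline a,\qquad\varepsilon\sum_j\gamma_j'\le2\omega\underline b .$$

Condition (i) and (4.4) now give, almost everywhere on each horizontal, respectively vertical, segment in $U_i$,

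$$|\theta_i\partial_s\Psi-a_i|\le6\omega a_i,\qquad|\theta_i\partial_t\Psi+b_i|\le6\omega b_i. \tag{5.2}$$

So the zeros of $\Psi$ in $U_i$ form the graph of a continuous function $\tilde\gamma_i$, which avoids the lateral sides of the tube. Join two nearby points of this graph by a vertical and a horizontal segment. Then (5.2) shows that all Dini derivatives of $\tilde\gamma_i$ lie between $\Lambda^{-1}\mu_i$ and $\Lambda\mu_i$. Thus $\tilde\gamma\in\mathcal K$.

The map $\gamma\mapsto\tilde\gamma$ is continuous, by theorem 4.1 and (5.2). Schauder's theorem gives a fixed point $\gamma$. It satisfies (5.1), and $u=u_\gamma$ is the indicator function of $\{\Psi<0\}$.

We now compare $u$ with an arbitrary control $v$, whose state is $y+\Delta y$. Put

$$\ell_1(s)=\int_0^1|v-u|\,dt,\qquad\ell_2(t)=\int_0^1|v-u|\,ds,\qquad E^2=\int_0^1\ell_1^2\,ds+\int_0^1\ell_2^2\,dt.$$

We apply on each characteristic the usual growth argument for bang-bang controls (see, for example, [CWW]). By (5.2) and the bound outside the tubes,

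$$|\Psi(s,t)|\ge C^{-1}\min_i|s-\gamma_i(t)|.$$

Since $\gamma_i'\ge\underline\mu/2$, the set $\{|\Psi|<\lambda\}$ meets every horizontal and every vertical line in a set of length at most $C_0\lambda$, with $C_0$ independent of $\delta$. If $|v-u|$ has integral $\ell$ over such a line, then $|\Psi||v-u|$ has integral at least $\lambda(\ell-C_0\lambda)$ there. We choose $\lambda=\ell/(2C_0)$ and average over the two families of lines, to get

$$\iint_Q\Psi\,(v-u)=\iint_Q|\Psi||v-u|\ge\frac{E^2}{8C_0}. \tag{5.3}$$

Next, (2.1) gives

$$|\Delta y(s,t)|\le C(\ell_1(s)+\ell_2(t)+E)+C\delta\Big(\int_0^1|\Delta y(\sigma,t)|\,d\sigma+\int_0^1|\Delta y(s,\tau)|\,d\tau+\iint_Q|\Delta y|\Big).$$

Taking $L^2$ norms, we find $\|\Delta y\|_{L^2}\le CE$. The same inequality then gives $|\Delta y(s,t)|\le g_1(s)+g_2(t)$ with $\|g_1\|_{L^2}+\|g_2\|_{L^2}\le CE$. The equations for the traces give $\|\Delta\bar p\|_{L^2}+\|\Delta\bar q\|_{L^2}\le CE$. Therefore

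$$\iint_Q\big(|\Delta y|^2+|\Delta y||v-u|\big)+\int_0^1|\Delta\bar p|^2ds+\int_0^1|\Delta\bar q|^2dt\le CE^2. \tag{5.4}$$

Multiply the equations for $\Delta y$, $\Delta\bar p$, $\Delta\bar q$ by $\psi$, $\nabla_pF_1$, $\nabla_qF_2$, integrate, and change the order of integration. By (4.1),

$$\begin{aligned}J(v)-J(u)={}&\iint_Q[h(s,t,y+\Delta y,v)-h(s,t,y,u)-\psi\,\Delta y]\\&+\int_0^1[\Delta F_1-\nabla_pF_1\,\Delta\bar p]\,ds+\int_0^1[\Delta F_2-\nabla_qF_2\,\Delta\bar q]\,dt.\end{aligned}$$

The derivatives $h_{yy}$ and $h_{yu}$ are bounded by $C\delta$. By (4.2), the first integrand is therefore at least

$$\Psi(v-u)-C\delta\big(|\Delta y|^2+|\Delta y||v-u|\big).$$

The boundary costs of the model are convex, so the other two integrands are at least $-C\delta|\Delta\bar p|^2$ and $-C\delta|\Delta\bar q|^2$. With (5.3) and (5.4), this yields $J(v)-J(u)\ge E^2/(16C_0)$ for small $\delta$. ///

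## 6. The equations for the slopes and for their jumps.

From now on $\gamma$ is the optimal family, $\Psi=\Psi_\gamma$, and $m_i=\gamma_i'$.

Evaluate the coefficients (4.3) of $\Psi$ at $(\gamma_i(t),t)$, using the region to the left of the curve, and define

$$A_i=\theta_i\Psi^0,\qquad B_i=-\theta_i(\Psi_0+\Psi^i),\qquad V_i=\theta_i\Psi^{i^*},\qquad H_{ij}=\theta_j\Psi_j .$$

These are continuous functions of $t$. By (4.4), they differ by at most $C\delta$ from $\theta_ic_s$, $-\theta_ic_t+\varepsilon$, $\varepsilon$ and $\varepsilon$, respectively. Since (2.4) implies $\varepsilon\le\omega b_i$, we have

$$|A_i-a_i|\le2\omega a_i,\qquad|B_i-b_i|\le3\omega b_i,\qquad|V_i-\varepsilon|,\ |H_{ij}-\varepsilon|\le C\delta\le\omega\varepsilon. \tag{6.1}$$

**Lemma 6.1.** The slopes satisfy, almost everywhere,

$$m_i=\frac{B_i-\theta_iY_i}{A_i+V_i\nu_i},\qquad Y_i=\sum_jH_{ij}\theta_jm_j,\qquad \nu_i(t)=\begin{cases}1/m_{i^*}(T_it),&t\in D_i,\\0,&t\notin D_i.\end{cases} \tag{6.2}$$

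After modification on a null set, each $m_i$ has one-sided limits at every point.

**Proof:** For $t'$ slightly greater than $t$, go vertically from $(\gamma_i(t),t)$ to $(\gamma_i(t),t')$, and then horizontally to $(\gamma_i(t'),t')$. This path lies in the region to the left of the curve, and $\Psi$ vanishes at both ends. We apply (4.3), divide by $t'-t$, and let $t'\to t$. For almost every $t$ we obtain

$$0=\Psi_0+\sum_{j\ge1}\Psi_jm_j+\Psi^0m_i+\sum_{j\ge1}\Psi^j\,(\eta_j\circ\gamma_i)'.$$

The last derivative equals $1$ for $j=i$, equals $m_i\nu_i$ for $j=i^*$, and vanishes otherwise. Multiplication by $\theta_i$ gives (6.2).

Now keep $A,B,V,H,T$ fixed, and regard the right side of (6.2) as a map on the set of measurable $m$ with $\mu_i/2\le m_i\le2\mu_i$. Use the norm $\max_i\|m_i/\mu_i\|_{L^\infty}$. The map is well defined, because the $T_i$ are bi-Lipschitz. By (2.4) and (6.1),

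$$|Y_i|\le4\omega\underline b,\qquad0\le V_i\nu_i\le4\omega\underline a, \tag{6.3}$$

so the set is mapped into itself. A change of norm $e$ in $m$ changes the numerator by at most $2\omega b_ie$ and the denominator by at most $8\omega a_ie$. The map therefore has Lipschitz constant at most $12\omega<1$.

The functions that agree almost everywhere with a function having one-sided limits everywhere form a nonempty closed subset. This subset is invariant, since the coefficients are continuous and the $T_i$ are increasing homeomorphisms. It therefore contains the unique fixed point. ///

For $0<t<1$, write $f^\pm$ for the one-sided limits of a function $f$ at $t$, and $[f]=f^+-f^-$. Equation (6.2) holds for the limits from either side. Define

$$\beta_i=\theta_i[m_i],\qquad Z_i=[Y_i]=\sum_jH_{ij}\beta_j. \tag{6.4}$$

The curve $\gamma_i$ has a corner at level $t$ if and only if $\beta_i(t)\ne0$. The numbers $\beta_i$ occur with both signs, but we shall prove that the $Z_i$ are nonnegative.

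**Lemma 6.2.** For $0<t<1$ we have

$$\beta_i=-\lambda_iZ_i+S_i,\qquad0<\lambda_i\le2/a_i, \tag{6.5}$$

where:

(a) if $t\notin D_i$, then $S_i=0$ and $\lambda_i=1/A_i$;

(b) if $t=o_i$, then $S_i>0$;

(c) if $t$ is interior to $D_i$ and $t'=T_it$, then $S_i=R_i(t)Z_{i^*}(t')$, where $R_i(t)$ lies between $1/32$ and $32$ times

$$\frac{\varepsilon\,\mu_i(t)}{a_i(t)\,\mu_{i^*}(t')\,b_{i^*}(t')}.$$

**Proof:** Let $d_i=A_i+V_i\nu_i^+$. By (6.1) and (6.3), $0.98a_i\le d_i\le1.06a_i$. We clear the denominator in (6.2), take jumps, and multiply by $\theta_i$:

$$d_i\beta_i+m_i^-V_i\,\theta_i[\nu_i]=-Z_i. \tag{6.6}$$

In case (a), $\nu_i$ vanishes near $t$, and the assertion follows.

In case (b) we use (2.6). If $i$ is odd, then $\theta_i=-1$ and $\nu_i$ jumps from zero to a positive value. If $i$ is even, then $\theta_i=1$ and $\nu_i$ jumps from a positive value to zero. In both cases $\theta_i[\nu_i]<0$. So (6.5) holds with $\lambda_i=1/d_i$ and $S_i>0$.

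In case (c), omit the index on quantities evaluated at $(i,t)$, and mark with a star those evaluated at $(i^*,t')$. Since $T_i$ is increasing and $\theta_{i^*}=-\theta_i$,

$$\theta[\nu]=\frac{\beta_*}{m_*^+m_*^-}.$$

Thus (6.6) and its counterpart at $(i^*,t')$ read

$$d\beta+W\beta_*=-Z,\qquad W_*\beta+d_*\beta_*=-Z_*,$$

where

$$W=\frac{m^-V}{m_*^+m_*^-},\qquad W_*=\frac{m_*^-V_*}{m^+m^-}.$$

We have $WW_*=VV_*/(m^+m_*^+)\le16\omega^2\underline a^2$. The determinant $dd_*-WW_*$ therefore lies between $0.95\,aa_*$ and $1.13\,aa_*$, and

$$\beta=\frac{-d_*Z+WZ_*}{dd_*-WW_*}.$$

The number $W$ lies between $1/16$ and $16$ times $\varepsilon\mu/\mu_*^2$, and $a_*\mu_*=b_*$. This gives the stated bounds. ///

We now eliminate $\beta$ at each level $t$. Let $\lambda=\operatorname{diag}(\lambda_j)$. By (6.4) and (6.5), the vector $(Z_i)$ satisfies

$$Z_i=\sum_jG_{ij}S_j,\qquad G=(\mathrm{Id}+H\lambda)^{-1}H.$$

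The inverse exists, because the row sums of $H\lambda$ are at most

$$4\varepsilon\sum_j\frac1{a_j}=4\varepsilon\sum_j\frac{\mu_j}{b_j}\le4\omega .$$

The Neumann series gives $|G_{ij}-H_{ij}|\le\frac{4\omega}{1-4\omega}\max_{k,l}H_{kl}$. Hence

$$\varepsilon/2\le G_{ij}\le2\varepsilon. \tag{6.7}$$

Lemma 6.2 now yields a linear equation that connects the different levels:

$$Z_i(t)=\sum_{j:\ t=o_j}G_{ij}(t)S_j(t)+\sum_{j:\ t\in\operatorname{int}D_j}G_{ij}(t)R_j(t)\,Z_{j^*}(T_jt). \tag{6.8}$$

The first sum is positive at the sources and zero elsewhere. The second sum defines a positive operator on the space of bounded functions of $(i,t)$. By (2.4), its norm is at most

$$\frac{64\,\varepsilon^2\bar\mu}{\underline a\,\underline\mu\,\underline b}\le64\omega^2<1 .$$

The functions $Z_i$ are bounded, by (6.3). They are therefore given by the Neumann series of (6.8), all of whose terms are nonnegative. In particular $Z_i\ge0$ and $S_i\ge0$.

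Put $Z(t)=\min_iZ_i(t)$. Then $Z(o_j)>0$ for every $j$. Keeping a single term of (6.8), we also obtain

$$Z(t)\ge\frac{\varepsilon^2\mu_i(t)}{64\,a_i(t)\,\mu_{i^*}(T_it)\,b_{i^*}(T_it)}\;Z(T_it)\qquad(t\in\operatorname{int}D_i). \tag{6.9}$$

**Theorem 6.1.** Under the conditions of section 2, and for small $\delta$, the optimal switching curves of every $\delta$-problem have one-sided tangents everywhere. For $0<t<1$, at least one curve has a corner at level $t$ if and only if $t\in\mathcal O$. In that case every free arc that crosses the level $t$ has a corner there. In particular, the curves are all piecewise $C^1$ if and only if $\mathcal O$ is finite.

**Proof:** The first assertion is lemma 6.1.

Let $t\in\mathcal O\cap(0,1)$, and take a shortest chain of reflections from $t$ to $\{0,1\}$. By (2.6), its last step starts at a source, and every earlier step starts at an interior point of the relevant $D_i$. So $Z(t)>0$, by (6.9). By (6.4), some $\beta_j(t)$ is nonzero. By lemma 6.2(a), $\beta_i(t)\ne0$ whenever $t\notin D_i$.

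If $t\notin\mathcal O$, no chain of reflections leads from $t$ to a source, so every term of the Neumann series vanishes at $t$. The same is true at each point $T_it$. Then (6.5) gives $\beta_i(t)=0$ for all $i$. ///

## 7. Open sets of problems with dense corners.

We consider three choices of the model problem.

**(A).** The function $c$ is the quartic (1.2), and $\varepsilon$ is sufficiently small.

**(B).** Two of the bands of $c$ have the form

$$\Gamma(t)<s<\Gamma(t)+\rho\,\varphi(t)\Gamma'(t),\qquad\tilde\Gamma(t)<s<\tilde\Gamma(t)+\rho\,\tilde\varphi(t)\tilde\Gamma'(t).$$

Here $\varphi,\tilde\varphi$ are smooth positive functions whose ratio is not constant. The number $\rho>0$ is sufficiently small in terms of $\Gamma,\tilde\Gamma,\varphi,\tilde\varphi$, and $\varepsilon$ is sufficiently small in terms of $c$. The remaining bands are arbitrary, subject to section 2.

**(C).** A number $\alpha>0$ is prescribed, and $(c,\varepsilon)$ is the pair constructed for it in Part IV of section 8.

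**Theorem 7.1.** In each of these cases there are $\delta>0$ and $\alpha>0$, with $\alpha$ the prescribed number in case (C), such that the following holds. Every $\delta$-problem has a unique optimal control $u_\gamma$. There is $\kappa>0$ such that every open interval $I\subset(0,1)$ contains a level $t$ at which

$$|\gamma_i'(t+)-\gamma_i'(t-)|\ge\kappa|I|^\alpha \tag{7.1}$$

for at least one $i$, and for every $i$ whose free arc crosses that level.

**Corollary 7.1.** None of these $\delta$-problems has a minimizer in the class of controls that are continuous outside finitely many regular $C^1$ arcs. In particular, none has a minimizer in the class (iv\*) of [B]. If $\alpha<1$, the slope has infinite variation on every subarc of every free arc.

Each of these sets of $\delta$-problems is an open ball in the space of data. Each contains convex linear-quadratic problems with polynomial coefficients, since $c$ can be approximated in $C^3$ by polynomials.

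The distributed control $u_\gamma$ is still continuous outside finitely many Lipschitz curves. For a control of one variable, piecewise continuity itself can fail.

**Theorem 7.2.** In any of the cases (A), (B), (C), add a scalar state $\xi(t)$ and a control $u_2(t)$, with

$$\xi'=u_2,\qquad|u_2|\le2\bar\mu+1,\qquad\xi(0)\ \text{free}.$$

Suppose that $\xi$ occurs only in $F_2$. Suppose that $F_2(t,q,\xi)$ is within $\delta$ of $\frac\varepsilon2q_1^2+\frac12(\xi-q_1)^2$ in the $C^4$ norm, uniformly in $\xi\in\mathbb R$, and that the other data are within $\delta$ of the model in $C^3$.

For small $\delta$, this problem has a unique solution. The optimal $u_2$ has a representative with one-sided limits everywhere. For some $\kappa>0$, and with $\alpha$ as in theorem 7.1, it has an upward jump of size at least $\kappa|I|^\alpha$ in every open interval $I\subset(0,1)$.

## 8. Proofs of the results of section 7.

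Part I reduces (7.1) to an expansion property of the reflections. Parts II, III and IV verify this property in cases (A), (B) and (C). Part V proves corollary 7.1 and theorem 7.2.

**Part I.**

In Parts I through IV, intervals are open subintervals of $(0,1)$. An *image* of $I$ is an interval obtained from $I$ by finitely many reflections, possibly none, each defined on the whole interval to which it is applied. By (2.6), an interval that contains no source is either contained in a given $D_i$ or disjoint from it.

Suppose that there are $L>1$ and $0<g<1$ with the following property.

(E). Every interval $I$ has an image $I'$ such that $\sup_IZ\ge g\sup_{I'}Z$, and such that either $I'$ contains a source or $|I'|\ge L|I|$.

Apply (E) repeatedly. Lengths never exceed $1$, so a source is reached after at most $1+\log(1/|I|)/\log L$ applications. Hence

$$\sup_IZ\ge g\,|I|^{\alpha}\min_jZ(o_j),\qquad\alpha=\frac{\log(1/g)}{\log L}. \tag{8.1}$$

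By (6.4) and (6.1), $\max_j|\beta_j|\ge Z/(4N\varepsilon)$. On a free arc, $|\beta_i|=Z_i/A_i\ge Z/(2a_i)$. Thus (8.1) implies (7.1).

If the number of reflections used in (E) is bounded, a suitable $g$ exists automatically, by (6.9).

**Part II.**

In case (A),

$$20\Gamma_1=1+5t,\qquad20\Gamma_2=3+4t,\qquad20\Gamma_3=13+4t,\qquad20\Gamma_4=14+5t.$$

The conditions on the bands are satisfied. Take $\omega=10^{-3}$, then $r\le1/200$ small enough for (i), and then $\varepsilon$ small enough for (ii).

The equation $\gamma_1(o_1)=\gamma_2(0)$ gives $|5o_1-2|\le40r$, so $o_1<1/2$. In the same way $|5o_4-3|\le40r$, so $o_4>1/2$. An interval that does not contain $o_1$ therefore lies in $D_1$ or in $D_4$. By (5.1),

$$T_1',\ T_4'\ge\tfrac54\Lambda^{-2}>\tfrac65\quad\text{a.e.}$$

So (E) holds with $L=6/5$ and at most one reflection.

**Part III.**

In case (B), take $\omega,r\le\rho^2$, and then $\varepsilon$, so that (i) and (ii) hold. In this part, the constants in $O(\cdot)$ depend only on $\Gamma,\tilde\Gamma,\varphi,\tilde\varphi$.

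Let $T$ be the reflection from the left side of the first thin band to its right side, and put $t'=Tt$. Then

$$\Gamma(t)=\Gamma(t')+\rho\varphi(t')\Gamma'(t')+O(\rho^2),$$

and consequently

$$t'=t-\rho\varphi(t)+O(\rho^2). \tag{8.2}$$

By (5.1) and (8.2), almost everywhere,

$$T'(t)=\frac{(1+O(\rho^2))\,\Gamma'(t)}{(\Gamma+\rho\varphi\Gamma')'(t')}=1-\rho\varphi'(t)+O(\rho^2)=(1+O(\rho^2))\frac{\varphi(t')}{\varphi(t)}. \tag{8.3}$$

The domain of $T$ omits only an interval of length $O(\rho)$ at $0$. The domain of $T^{-1}$ omits only such an interval at $1$. The reflection $\tilde T$ of the second band has the same properties, with $\tilde\varphi$ in place of $\varphi$.

We now apply $O(1/\rho)$ reflections to an interval $I$. If $I$ or any image so obtained contains a source, then (E) holds for $I$. Assume that this does not happen.

First apply $T$ until the image is disjoint from the domain of $T$. By (8.2) this takes $O(1/\rho)$ steps, and by (8.3) lengths change by a bounded factor. The last image has length $O(\rho)$, so $|I|=O(\rho)$.

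Fix $t_1,t_2\in(0,1)$, independently of $\rho$, such that

$$L_0:=\frac{\tilde\varphi(t_2)\varphi(t_1)}{\tilde\varphi(t_1)\varphi(t_2)}>1,$$

and let $t_0\in I$. Starting again from $I$, make three moves:

1. Use a power of $T$ to bring the interval within $O(\rho)$ of $t_1$.
2. Use a power of $\tilde T$ to bring it within $O(\rho)$ of $t_2$.
3. Use a power of $T$ to bring it within $O(\rho)$ of $t_0$.

The powers may be negative. A step is unavailable only within $O(\rho)$ of the end of $[0,1]$ toward which we are moving, and then the destination has already been reached. There are $O(1/\rho)$ steps in all. By (8.3), the length is multiplied by

$$(1+O(\rho))\,\frac{\varphi(t_1)}{\varphi(t_0)}\cdot\frac{\tilde\varphi(t_2)}{\tilde\varphi(t_1)}\cdot\frac{\varphi(t_0)}{\varphi(t_2)}=(1+O(\rho))L_0 .$$

For small $\rho$ this proves (E), with $L=(1+L_0)/2$.

**Part IV.**

For case (C) we make $L$ large while keeping $g$ fixed. Let $M>40$ be a multiple of $3$, and put $l=1/(20M)$. Choose a smooth function $\chi$ with $0\le\chi'\le1$, with $\chi(x)=x$ on $[-1,2]$, and with $\chi'=0$ outside $(-2,3)$. Then $-2\le\chi\le3$.

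For $k=M/3,\dots,M-1$, put $t_k=k/M$ and $s_k=(15(k-M/3)+3)l$. Take the band

$$s_k+l\,(t+\chi(Mt-k))<s<s_k+l\,(t_k+10t). \tag{8.4}$$

We have $\chi(Mt-k)\le0$ for $t\le t_k$, and $\chi\le3\le9t$ for $t\ge t_k$. So the band has width at least $l/3$ at every level. The top of its left side lies at least $l$ to the right of the bottom of its right side.

The band projects into $[s_k-2l,s_k+11l]$. These projections lie in $[l,\frac12-l]$ and are at least $2l$ apart. We add the images of all these bands under $(s,t)\mapsto(1-s,1-t)$, obtaining $N=4M/3$ bands.

Set

$$\omega=\frac1{100},\qquad r=\frac l{10},\qquad\varepsilon=\frac l{200}.$$

Choose a smooth $c$, negative exactly in the bands, which equals $\theta_i(s-\Gamma_i(t))$ in $U_i$ and satisfies $|c|\ge r$ outside the tubes. Then $a_i=1$ and $b_i=\mu_i\ge l$. At each level, $\chi'(Mt-k)\ne0$ for at most five values of $k$, and the same holds for the mirrored bands. Hence

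$$\bar\mu\le11Nl+10Ml<2.$$

Conditions (i) and (ii) are therefore satisfied.

Let $o^{(k)}$ be the source of the left side of the $k$-th band (8.4), for the optimal curves. Since $|\gamma_i-\Gamma_i|\le r$,

$$|o^{(k)}-t_k+\chi(M(o^{(k)}-t_k))|\le\tfrac15 .$$

The two terms $o^{(k)}-t_k$ and $\chi(M(o^{(k)}-t_k))$ have the same sign. Thus $|o^{(k)}-t_k|\le1/(5M)$.

Let $I$ contain no source and meet $[\frac12,1)$. Then $I$ lies between some $o^{(k)}$ and $o^{(k+1)}$, where we put $o^{(M)}=1$. Let $i$ be the left side of the $k$-th band. We have $I\subset D_i$, and $\chi'(Mt-k)=1$ on $I$. Therefore

$$\mu_i\ge Ml=\tfrac1{20}\ \text{ on } I,\qquad\mu_{i^*}=b_{i^*}=10\,l .$$

Since $\gamma\in\mathcal K$, it follows that $T_i'\ge M/40$ almost everywhere on $I$. The factor in (6.9) is at least

$$\frac{(l/200)^2\cdot\frac1{20}}{64\,(10\,l)^2}>10^{-10}.$$

An interval that meets $(0,\frac12]$ is treated in the same way, by means of the mirrored bands.

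So (E) holds with $L=M/40$ and $g=10^{-10}$. The exponent in (8.1) is $10\log10/\log(M/40)$, and we choose $M$ so that it does not exceed the prescribed $\alpha$. This completes the proof of theorem 7.1. ///

**Part V.**

*Proof of corollary 7.1.* By (5.4), the functional $J$ is continuous at $u_\gamma$ in the $L^1$ distance. Continuous controls are dense, so a minimizer in either of the stated classes would be optimal among all controls. It would therefore equal $u_\gamma$ almost everywhere.

Near any point of a free arc, $u_\gamma$ takes both values $0$ and $1$ on sets of positive measure. Hence the free arc would be covered by finitely many regular $C^1$ arcs, which we may take compact and simple. By Baire's theorem, one of them would contain a subarc of the free arc. That subarc would have no corners in its interior, contrary to (7.1).

For the last assertion, divide an interval $I$ disjoint from $D_i$ into $n$ equal parts. By (7.1), the variation of $m_i$ on $I$ is at least $\kappa n^{1-\alpha}|I|^\alpha$, and $n$ is arbitrary. ///

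*Proof of theorem 7.2.* The function $F_2$ is uniformly convex in $\xi$. By the implicit function theorem, its minimum point $\Xi(t,q)$ and its minimum value are within $C\delta$, in $C^3$, of $q_1$ and $\frac\varepsilon2q_1^2$ respectively. Replace $F_2$ by its minimum value. We obtain a reduced problem to which theorem 7.1 applies when $\delta$ is small.

Let $u_\gamma$ be the optimal control of the reduced problem, and put $\xi(t)=\Xi(t,\bar q(t))$. By lemma 4.1 and theorem 4.1, $\xi$ is regular and

$$\Big\|\xi-\sum_j\theta_j\gamma_j\Big\|\le C\delta .$$

We use (4.3) on the line $s=0$, which meets no curve. It shows that $\xi'$ has one-sided limits, that $|\xi'|\le2\bar\mu+C\delta$, and that

$$\Big|[\xi']-\sum_j\beta_j\Big|\le C\delta\sum_j|\beta_j| . \tag{8.5}$$

Thus $u_2=\xi'$ is admissible. The original cost is never smaller than the reduced cost, and equality requires $\xi=\Xi(t,\bar q(t))$ almost everywhere. So we have found the unique solution.

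Since the $S_j$ are nonnegative, (6.7) gives $\sum_jS_j\le2Z/\varepsilon$ and $Z_j\le4Z$. By (6.5), it follows that $\sum_j|\beta_j|\le CZ$. Combining (6.1), (6.4) and (8.5), we get

$$[u_2]\ge\frac{Z_1}\varepsilon-C\delta Z\ge\frac Z{2\varepsilon}$$

for small $\delta$. The assertion now follows from (8.1). ///
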